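\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\scH}{\mathscr{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Information Privacy Guarantee for Nonparametric Decentralized Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
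\maketitle

\begin{abstract}
Sensors that report to a fusion center can hide a private hypothesis from it by randomizing their messages. Sun, Tay and He proposed to learn the randomization from training data, subject to a lower bound on the empirical normalized risk of detecting the private hypothesis. Their main theorem states that, for large training sets, this constraint yields $(\epsilon,\delta)$-information privacy with an explicit budget $\epsilon$. We give a short elementary proof, with the same assumptions and the same budget. A set of messages that reveals too much defines a two-valued detector, and one chord of the loss function shows that this detector violates the constraint. No optimal detector or population surrogate risk is needed, and the only probabilistic tool is the law of large numbers. The conclusion holds for all privacy mappings and thresholds at once, including those computed from the training data. The argument also covers an $m$-ary private hypothesis, for which we correct a constant.
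\end{abstract}

\section{Introduction}\label{sec:intro}

Many Internet of Things systems consist of sensors that send short messages to a fusion center, which uses them to test a public hypothesis. The messages may also disclose a private hypothesis. A wearable device meant to detect falls, for instance, can reveal what its owner is doing. One remedy is to pass each observation through a random privacy mapping before it is sent. The mappings provide \emph{information privacy} if the messages leave the distribution of the private hypothesis nearly unchanged.

When the distribution of the observations is unknown, the mappings must be learned. Sun, Tay and He \cite{SunTayHe} do this under the constraint that every kernel detector of the private hypothesis has a large regularized risk on the training set. Their main result \cite[Theorem~1]{SunTayHe} turns this empirical constraint into an information privacy guarantee for the true distribution. This paper gives a simpler proof of that result.

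\subsection{Related Work}

Information privacy is due to du Pin Calmon and Fawaz \cite{Calmon}, and the kernel formulation of decentralized detection to Nguyen, Wainwright and Jordan \cite{Nguyen}. The proof in \cite{SunTayHe} follows the surrogate risk analysis of Zhang \cite{Zhang}. It moves from the optimal empirical risk to the optimal population risk, then to the Bayes error under a uniform prior, and finally to the likelihood ratio. We know of no other proof of the theorem. The paper \cite{He} gives an analogue for multilayer networks with real-valued messages, and \cite{SunTayRobust,SunTayRelation} use the known-distribution results of \cite{SunTayHe} as tools. The reference \cite{WangTay} derives $(\epsilon,\delta)$-information privacy from bounds on $f$-divergences of the true distribution.

Several ideas in our argument have earlier sources. Passing to a two-set partition is the standard first step toward Pinsker's inequality \cite[Lemma~11.6.1]{Cover}; see \cite{Reid} for the links between such inequalities and surrogate losses. Madras \emph{et al.} \cite{Madras} bound the disparity of a binary classifier between two groups by using the classifier itself as a trial adversary. Evaluating the optimal conditional risk at $(1+\sigma)/2$ for a gap $\sigma$ is the basis of the $\psi$-transform of \cite{Bartlett}. Diaz \emph{et al.} \cite{Diaz} control all privacy mechanisms at once through the $\ell_1$ error of the empirical input distribution. From \cite{SunTayHe} we keep interpolation by the kernel and the use of the extreme level sets of the likelihood ratio. We invoke no result from any of these works.

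\subsection{Our Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~1]{SunTayHe} by testing the constraint on one explicit two-valued detector. The first two stages of the original proof are replaced by a single inequality that follows from the definition of convexity.
\item We obtain the guarantee on one event, of probability at least $1-\delta$, that serves all mappings and thresholds. This also avoids two steps of the original proof that are not justified as written.
\item We deduce the $m$-ary guarantee, which is stated without proof in \cite[Theorem~3]{SunTayHe}. Our budget has a factor $2$ where that statement has $1/2$, and we show that it is false with $1/2$.
\end{enumerate}

Section~\ref{sec:problem} recalls the model and the privacy notions. Section~\ref{sec:guarantee} states the guarantees and compares the two proofs, and Section~\ref{sec:conclusions} closes the paper. The complete proofs are in the appendices.

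\emph{Notations:} We keep the symbols of \cite{SunTayHe}, and cite its results by their numbers in the arXiv version. Probability mass functions are written $p_G$, $p_{X\mid G}$, and so on. The positive part of $x$ is $(x)_+$, and $\log(c/0)=\infty$ for $c>0$.

\section{Problem Formulation and Information Privacy}\label{sec:problem}

\subsection{System Model}

Let $G\in\{-1,1\}$ be the private hypothesis, and let $\calX$ and $\calZ$ be finite alphabets. There are $s$ sensors, which observe $X\in\calX^s$ and transmit $Z\in\calZ^s$. Given $X=\bx$, the message $Z$ is drawn independently of $G$ from
\begin{align*}
Q(\bz\mid\bx)=\prod_{t=1}^s Q^t(z^t\mid x^t),
\end{align*}
where each $Q^t$ is an arbitrary conditional distribution. Let $\calQ$ be the set of these privacy mappings. For $A\subset\calZ^s$, we write $Q(A\mid\bx)=\sum_{\bz\in A}Q(\bz\mid\bx)$ and
\begin{align*}
P_g(A)=\sum_{\bx\in\calX^s}p_{X\mid G}(\bx\mid g)\,Q(A\mid\bx),
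\end{align*}
so that $P_g$ is the distribution of $Z$ given $G=g$.

The designer chooses $Q$ after seeing independent samples $(\bx_i,g_i)_{i=1}^n$ from $p_{X,G}$. The public hypothesis affects which mapping is chosen, but appears in neither the constraint nor the guarantee. We therefore leave it out.

\subsection{Information Privacy}

\begin{Definition}[{\cite{Calmon,SunTayHe}}]\label{def:privacy}
A mapping $Q$ gives $G$ $\epsilon$-information privacy if
\begin{align}\label{eq:privacy}
e^{-\epsilon}\le\frac{p_{G\mid Z}(g\mid\bz)}{p_G(g)}\le e^{\epsilon}
\end{align}
for every pair $(g,\bz)$ of positive probability. It gives $G$ $(\epsilon,\delta)$-information privacy if \eqref{eq:privacy} holds at $(g,\bz)=(G,Z)$ with probability at least $1-\delta$.
\end{Definition}

For a learned mapping, the posterior in \eqref{eq:privacy} is that of a fresh pair $(G,Z)$ under the mapping in use. As in the proof in \cite{SunTayHe}, the probability $1-\delta$ includes the draw of the training set.

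\begin{Assumption}\label{as:support}
Each value of $G$ has positive probability. For each mapping $Q$ considered, the distributions $P_g$ have a common support $\calD$.
\end{Assumption}

Let $\ell(\bz)=P_1(\bz)/P_{-1}(\bz)$ for $\bz\in\calD$. Let $\ell_{\max}$ and $\ell_{\min}$ be its extreme values, and let $A_{\max}$ and $A_{\min}$ be the sets on which they are attained. The privacy budget involves the constant
\begin{align}\label{eq:c}
c=\min\{P_1(A_{\max}),\,P_{-1}(A_{\min})\}>0,
\end{align}
which depends on $Q$.

\section{Privacy of Learned Mappings}\label{sec:guarantee}

\subsection{Nonparametric Privacy Constraint}

Let $\kappa$ be a kernel on $\calZ^s$, with reproducing kernel Hilbert space $\scH$ and feature map $\Phi(\bz)=\kappa(\cdot,\bz)$. Put $\Phi_Q(\bx)=\sum_{\bz}Q(\bz\mid\bx)\Phi(\bz)$. Let $\calS_{g,n}=\{i:g_i=g\}$, and give sample $i$ the weight $\pi_i=1/(2|\calS_{g_i,n}|)$. Each class that occurs then has total weight $1/2$. For a loss $\phi$ and a regularization weight $\lambda_n>0$, the \emph{empirical normalized risk} of $w\in\scH$ is
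\begin{align*}
\hat R_n(w,Q)=\sum_{i=1}^n\pi_i\,\phi\big(g_i\ip{w}{\Phi_Q(\bx_i)}\big)+\frac{\lambda_n}{2}\norm{w}^2.
\end{align*}
The privacy constraint of \cite{SunTayHe}, with threshold $\theta$, is
\begin{align}\label{eq:constraint}
\hat R_n(w,Q)\ge\theta\quad\text{for all }w\in\scH.
\end{align}
The remaining assumptions are also those of \cite{SunTayHe}.

\begin{Assumption}\label{as:convex}
The loss $\phi:\Real\to(-\infty,\infty]$ is convex, and is finite at $0$.
\end{Assumption}

\begin{Assumption}\label{as:loss}
For some $a>0$ and $r\ge1$, and every $\eta\in[0,1]$,
\begin{align}\label{eq:loss}
\inf_{u\in\Real}\{\eta\phi(u)+(1-\eta)\phi(-u)\}\le\phi(0)-\frac{|\eta-1/2|^r}{a^r}.
\end{align}
\end{Assumption}

\begin{Assumption}\label{as:kernel}
The weights $\lambda_n$ tend to $0$, and the Gram matrix of $\kappa$ on $\calZ^s$ is strictly positive definite.
\end{Assumption}

If both classes occur in the training set, then $\hat R_n(0,Q)=\phi(0)$, so \eqref{eq:constraint} forces $\theta\le\phi(0)$. For such $\theta$ and for $\delta>0$, let
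\begin{align*}
\tau(\theta,\delta)=2a\big(\phi(0)-\theta+\delta\big)^{1/r}.
\end{align*}
The following is \cite[Theorem~1]{SunTayHe}, in a form that is uniform in the mapping and the threshold.

\begin{Theorem}\label{thm:main}
Under Assumptions~\ref{as:support}--\ref{as:kernel}, for each $\delta\in(0,1]$ there is an $n_0$ with the following property. If $n\ge n_0$, then with probability at least $1-\delta$ over the training set, every $Q\in\calQ$ and $\theta$ that satisfy \eqref{eq:constraint} give $G$ $\epsilon$-information privacy with
\begin{align}\label{eq:budget}
\epsilon=\log\frac{c}{\big(c-\tau(\theta,\delta)\big)_+}.
\end{align}
In particular, any mapping chosen to satisfy \eqref{eq:constraint} gives $G$ $(\epsilon,\delta)$-information privacy.
\end{Theorem}
\begin{IEEEproof}
Deferred to Appendix~\ref{app:main}.
\end{IEEEproof}

The uniformity matters because the algorithms of \cite{SunTayHe} compute both $Q$ and $\theta$ from the training set.

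\subsection{Comparison with the Original Proof}

The proof in \cite[Appendices~A and~B]{SunTayHe} studies three optimal detectors in turn. It first compares the minimizer of $\hat R_n$ with a population risk $R_\phi$, using an expectation identity and Markov's inequality. It then introduces an auxiliary hypothesis with uniform prior, minimizes the conditional loss at each message, and reaches the Bayes error through two uses of Jensen's inequality. Lastly, it analyzes the likelihood ratio test to bound $\ell$.

None of these detectors has to be found, since \eqref{eq:constraint} is a statement about \emph{every} $w$. Suppose that a set $A$ of messages has very different probabilities under the two hypotheses. We take the function equal to $1$ on $A$ and $-1$ elsewhere, and scale it so that its average margin on the training set is a prescribed number $\sigma$. The loss lies below its chord, and the average of the chord depends only on the average margin. Applying \eqref{eq:loss} at $\eta=(1+\sigma)/2$ supplies a chord that brings the risk below $\theta$. Only the probability of $A$ is ever transferred between the sample and the population.

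This route also avoids two gaps in \cite[Appendix~B]{SunTayHe}. First, Markov's inequality is applied there to $\min_w\hat R_n(w,Q)-\inf_w R_\phi(w,Q)$, which can be negative. For example, if $X$ is independent of $G$, the second term is $\phi(0)$, while the first is typically smaller. Second, uniformity in $Q$ is deduced there from the finiteness of $\calQ$, but the randomized mappings form a continuum. Our only probabilistic statement does not involve $Q$ at all.

\subsection{Extension to \texorpdfstring{$m$}{m}-ary Private Hypothesis}

Now let $G\in\{0,\ldots,m-1\}$. For $1\le g<m$, let $\hat R_{g,n}$ be the empirical normalized risk, with weight $\lambda_n$, formed from the samples of classes $0$ and $g$, relabeled $-1$ and $1$. Let $c_g$ be the constant \eqref{eq:c} for this pair, and let $c'=\min_g c_g$. The constraints are
\begin{align}\label{eq:mconstraint}
\hat R_{g,n}(w,Q)\ge\theta\quad\text{for all }w\in\scH,\ 1\le g<m.
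\end{align}

\begin{Theorem}\label{thm:mary}
Theorem~\ref{thm:main} holds for an $m$-ary hypothesis $G$ if \eqref{eq:constraint} is replaced by \eqref{eq:mconstraint} and \eqref{eq:budget} is replaced by
\begin{align*}
\epsilon=2\log\frac{c'}{\big(c'-\tau(\theta,\delta)\big)_+}.
\end{align*}
\end{Theorem}
\begin{IEEEproof}
Deferred to Appendix~\ref{app:mary}.
\end{IEEEproof}

The factor $2$ agrees with the known-distribution result \cite[Theorem~2]{SunTayHe}. The factor $1/2$ in \cite[Theorem~3]{SunTayHe} appears to be a misprint, and the next example rules it out.

\begin{Example}
Let $s=1$, $Z=X\in\{1,2\}$, and let $G$ be uniform on $\{0,1,2\}$. Take $P_0=(0.5,0.5)$ and $P_1=P_2=(0.6,0.4)$, so that $c'=1/2$. Use the hinge loss $\phi(u)=(1-u)_+$, for which $a=1/2$ and $r=1$. Since $\phi\ge0$ and $\phi(u)+\phi(-u)\ge2$, we have
\begin{align*}
\hat R_{g,n}(w,Q)\ge\sum_z\min\{\hat P_0(z),\hat P_g(z)\},
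\end{align*}
where $\hat P_g$ is the empirical distribution of class $g$. The right-hand side tends to $0.9$, so \eqref{eq:mconstraint} holds for $\theta=0.895$ with probability tending to one. For $\delta=0.005$ we get $\tau(\theta,\delta)=0.11$, and the factor $1/2$ would give $e^\epsilon=\sqrt{50/39}<1.14$. However, the pair $(G,Z)=(0,2)$ has probability $1/6$, and its ratio in \eqref{eq:privacy} is $15/13>1.15$.
\end{Example}

\section{Conclusions}\label{sec:conclusions}

The privacy guarantee of \cite{SunTayHe} follows from testing the empirical constraint on two-valued detectors. The proof never uses the product form of $Q$, so it also applies to sensors that randomize jointly. It uses the independence of the training samples only to ensure that relative frequencies converge, so it also applies to stationary ergodic training data.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

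Let $\hat p(\cdot\mid g)$ be the empirical distribution of $(\bx_i)_{i\in\calS_{g,n}}$, and let
\begin{align*}
\Delta_n=\sum_{g}\sum_{\bx\in\calX^s}\big|\hat p(\bx\mid g)-p_{X\mid G}(\bx\mid g)\big|,
\end{align*}
with $\Delta_n=\infty$ if some class does not occur. The following lemma is deterministic.

\begin{Lemma}\label{lem:gap}
For each $\delta>0$ there is a $\xi>0$ such that, whenever $\lambda_n\le\xi$ and $\Delta_n\le\xi$, every $Q$ and $\theta$ satisfying \eqref{eq:constraint} obey
\begin{align*}
|P_1(A)-P_{-1}(A)|\le\tau(\theta,\delta)\quad\text{for all }A\subset\calZ^s.
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Only thresholds with $\theta\le\phi(0)$ and $\tau(\theta,\delta)<1$ need attention, and these form a bounded set. We first find $\xi$ for one such $\theta$.

Let $\sigma=\tau(\theta,\delta/2)$, so that $0<\sigma<\tau(\theta,\delta)<1$. At $\eta=(1+\sigma)/2$, the right-hand side of \eqref{eq:loss} is $\theta-\delta/2$. Hence there is a $u\in\Real$ for which
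\begin{align*}
L(y)=\frac{1+y}{2}\,\phi(u)+\frac{1-y}{2}\,\phi(-u)
\end{align*}
satisfies $L(\sigma)<\theta$. In particular, $\phi(\pm u)$ are finite and $L$ is affine. By convexity, $\phi(uy)\le L(y)$ for $|y|\le1$.

Since the Gram matrix is invertible, each $A\subset\calZ^s$ has a $w_A\in\scH$ with $\ip{w_A}{\Phi(\bz)}$ equal to $1$ on $A$ and $-1$ elsewhere. There are finitely many sets $A$, so we can choose $0<\xi\le\tau(\theta,\delta)-\sigma$ with $L(\sigma)+\xi u^2\norm{w_A}^2/2<\theta$ for all of them.

Suppose that $\lambda_n,\Delta_n\le\xi$, and that $|P_1(A)-P_{-1}(A)|>\tau(\theta,\delta)$ for some $Q$ and $A$. As $0\le Q(A\mid\bx)\le1$, the empirical gap
\begin{align*}
d=\sum_{\bx}\big(\hat p(\bx\mid1)-\hat p(\bx\mid-1)\big)\,Q(A\mid\bx)
\end{align*}
is within $\Delta_n$ of $P_1(A)-P_{-1}(A)$. Thus $|d|>\sigma$, and the margins of $w=(\sigma/d)\,w_A$,
\begin{align*}
y_i=g_i\ip{w}{\Phi_Q(\bx_i)}=\frac{\sigma}{d}\,g_i\big(2Q(A\mid\bx_i)-1\big),
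\end{align*}
lie in $[-1,1]$. Their weighted average is $\sum_i\pi_iy_i=\sigma$, because $\sum_i2\pi_ig_iQ(A\mid\bx_i)=d$ and $\sum_i\pi_ig_i=0$. Therefore
\begin{align*}
\hat R_n(uw,Q)&\le\sum_{i=1}^n\pi_iL(y_i)+\frac{\xi}{2}u^2\norm{w_A}^2\\
&=L(\sigma)+\frac{\xi}{2}u^2\norm{w_A}^2<\theta,
\end{align*}
so $Q$ violates \eqref{eq:constraint}. This proves the claim for one threshold.

To make $\xi$ independent of $\theta$, round $\theta$ down to an integer multiple $\theta'$ of $\delta/2$. The constraint for $\theta$ implies that for $\theta'$, and $\tau(\theta',\delta/2)\le\tau(\theta,\delta)$. Only finitely many $\theta'$ arise, and the smallest $\xi$ found for the pairs $(\theta',\delta/2)$ serves every $\theta$.
\end{IEEEproof}

We turn to the theorem. The alphabets are finite and the priors are positive, so $\Delta_n\to0$ in probability by the law of large numbers. Choose $n_0$ such that $\lambda_n\le\xi$ and $\Prob(\Delta_n\le\xi)\ge1-\delta$ for all $n\ge n_0$.

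On the event $\{\Delta_n\le\xi\}$, let $Q$ and $\theta$ satisfy \eqref{eq:constraint}, and write $\tau=\tau(\theta,\delta)$. We may assume $\tau<c$, since otherwise $\epsilon=\infty$. Both $P_1$ and $P_{-1}$ have mass one on $\calD$, so $\ell_{\min}\le1\le\ell_{\max}$. Applying Lemma~\ref{lem:gap} to $A_{\max}$ and $A_{\min}$ gives
\begin{align}\label{eq:extreme}
\begin{aligned}
\tau&\ge P_1(A_{\max})(1-1/\ell_{\max})\ge c\,(1-1/\ell_{\max}),\\
\tau&\ge P_{-1}(A_{\min})(1-\ell_{\min})\ge c\,(1-\ell_{\min}).
\end{aligned}
\end{align}
Since $1-\tau/c=e^{-\epsilon}$, this says that $e^{-\epsilon}\le\ell\le e^{\epsilon}$ on $\calD$. By Bayes' rule, for $\bz\in\calD$,
\begin{align}\label{eq:bayes}
\frac{p_G(g)}{p_{G\mid Z}(g\mid\bz)}=\sum_{g'}p_G(g')\,\frac{P_{g'}(\bz)}{P_g(\bz)}.
\end{align}
This is an average of numbers in $[e^{-\epsilon},e^{\epsilon}]$, which proves \eqref{eq:privacy}.\hfill\IEEEQED

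\section{Proof of Theorem~\ref{thm:mary}}\label{app:mary}

Let the sum defining $\Delta_n$ run over all $m$ classes. It still tends to $0$ in probability, so $n_0$ can be chosen as before. On the event $\{\Delta_n\le\xi\}$, Lemma~\ref{lem:gap} applies to every pair $(0,g)$. We may again assume $\epsilon<\infty$. Then \eqref{eq:extreme}, with $c'$ in place of $c$, gives $e^{-\epsilon/2}\le P_g(\bz)/P_0(\bz)\le e^{\epsilon/2}$ on $\calD$. Every ratio $P_{g'}(\bz)/P_g(\bz)$ therefore lies in $[e^{-\epsilon},e^{\epsilon}]$, and \eqref{eq:bayes} yields \eqref{eq:privacy}.\hfill\IEEEQED

\end{document}
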